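# On Unseen Classes in Error-Correcting Output Codes with Application to the Regret of α vs. β Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero entry in an error-correcting output code (ECOC) matrix hides a class from a binary classifier. We ask how many classes must be hidden for nearly optimal binary decisions to yield a nearly optimal multiclass decision. We determine the worst-case regret of the α vs. β matrices with Hamming decoding, up to absolute constant factors and a term that vanishes when many classes are unseen. If α = β, the number of classes is large, and a fixed fraction $q>0$ of them is unseen, then binary regret $\eta$ yields multiclass regret of order $\eta^{1/\log_2(2/q)}$ for $q\le 1/2$, and $\sqrt\eta$ for $q\ge1/2$. No decoder does better. For $q\le1/2$, neither does any other matrix whose columns hide at most this fraction. The main tool is a sharp lower bound on the probability that a weighted sum of random ternary variables vanishes.

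**Keywords:** Error-correcting output codes, Hamming decoding, regret bounds, small-ball probabilities

## 1. Introduction

An ECOC reduces a problem with $K$ classes to binary problems, one for each column of a matrix (Dietterich and Bakiri, 1995). A class marked by a zero is left out when the classifier of that column is trained (Allwein et al., 2000). Klautau et al. (2003) called such classes *unseen*, and studied the α vs. β matrices, which set α classes against β others in every possible way. Unseen classes are a liability in their analysis. If α = β and a fraction $q$ of the classes is unseen, their bound multiplies the binary error by a factor tending to $4/(1-q)$, which is best at $q=0$.

When the classes overlap, even optimal binary classifiers make many errors. It is then more informative to bound the *regret*, the excess of the error over its smallest possible value. For matrices without zeros, optimal binary decisions can leave a constant multiclass regret (Langford and Beygelzimer, 2005). At the other extreme, optimal decisions for the all-pairs matrix give the optimal class (Friedman, 1996), but deviations are amplified by a factor of order $K$.

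Regret bounds independent of $K$ have been obtained by changing the reduction. Langford and Beygelzimer (2005) obtained a square-root bound from families of reweighted binary problems, and Beygelzimer et al. (2009) obtained a linear bound from adaptively trained tournaments. Consistency has also been studied for probability estimates and surrogate losses (James and Hastie, 1998; Ramaswamy et al., 2014; Kumoi, 2026). These results do not say how the regret of an ordinary ECOC with hard decisions depends on its number of unseen classes.

We determine this dependence. For an α vs. β matrix with $\alpha\le\beta$ and $q>0$, the worst multiclass regret at binary regret $\eta$ has order

$$
\Phi(\eta)=\min\Big\{1,\ \Lambda\eta+\eta^{\gamma}+\frac{\beta-\alpha}{K}\Big\},
\qquad
\gamma=\begin{cases}1/\log_2(2/q),& q\le 1/2,\\ 1/2,& q\ge1/2.\end{cases}
\tag{1}
$$

This holds up to an additive term that vanishes when $qK/\log^2K\to\infty$. Here $\Lambda$ is, within a factor of two, the factor of Klautau et al. (2003). The other two terms have no counterpart in their error bound. In particular, hiding more classes improves the exponent until exactly half are hidden, and brings no further improvement after that.

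Section 2 fixes the notation. Section 3 proves the upper bounds, beginning with the probability inequality on which they rest. Section 4 gives matching lower bounds, and Section 5 concludes.

## 2. Background on ECOC and Regret

Let $(\mathbf x,y)$ be a random example with $y\in\{1,\dots,K\}$, and let $\mathbf p=\mathbf p(\mathbf x)$ be the vector of conditional class probabilities. An ECOC consists of a matrix $\mathbf M\in\{-1,0,1\}^{K\times B}$ with no zero row, and a possibly randomized decoder $g$. The decoder maps the hard decisions $h_1(\mathbf x),\dots,h_B(\mathbf x)\in\{-1,1\}$ to a class $F(\mathbf x)$.

Choose a column uniformly at random, independently of the example. Call it $\mathbf Z$, and call its decision $h$. The *Hamming decoder* $H$ selects a class $k$ maximizing $\mathbb E[hZ_k\mid\mathbf x]$, with arbitrary tie-breaking. The $K$-ary and binary error rates are

$$
\bar\varepsilon_K=\Pr(F(\mathbf x)\ne y),\qquad
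\bar\varepsilon_b=\Pr(h\ne Z_y\mid Z_y\neq0)=\frac12-\frac{\mathbb E[h\,\mathbf p\cdot\mathbf Z]}{2\Pr(Z_y\ne0)}.
$$

The second is minimized by $h=\operatorname{sign}(\mathbf p\cdot\mathbf Z)$. Subtracting the minimum from each rate gives the regrets

$$
R_K=\mathbb E\big[\max_kp_k-p_{F(\mathbf x)}\big],\qquad
R_b=\frac{\mathbb E\big[\,|\mathbf p\cdot\mathbf Z|-h\,\mathbf p\cdot\mathbf Z\,\big]}{2\Pr(Z_y\ne0)}.
\tag{2}
$$

For $0\le\eta\le1$, let $\Psi_g(\eta)$ be the supremum of $R_K$ over all distributions and all binary classifiers with $R_b\le\eta$.

For $1\le\alpha\le\beta$ and $\alpha+\beta\le K$, the columns of the *α vs. β matrix* are all vectors with α entries $+1$, β entries $-1$, and zeros elsewhere. When α = β, one usually keeps only one of two opposite columns. Restoring the other, with the opposite decision, changes none of the quantities above. We write

$$
\theta=\frac{\alpha+\beta}K,\qquad q=1-\theta,\qquad a=\frac\alpha K,\qquad \mu=\frac{\beta-\alpha}K.
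$$

Let $B_1$ be the number of non-zero entries in a row, and $\rho_1$ the number of columns in which two given rows have opposite non-zero entries. Klautau et al. (2003) proved that $\bar\varepsilon_K\le B_1\bar\varepsilon_b/\lceil\rho_1/2\rceil$. We define

$$
\Lambda=\frac{B_1}{\rho_1}=\frac{\theta}{\Pr(Z_1=-Z_2\neq0)}=\frac{(\alpha+\beta)(K-1)}{2\alpha\beta},
\qquad\text{so that}\qquad \frac1\theta\le\Lambda\le\frac1a .
\tag{3}
$$

For $q>0$, put $\kappa=\max\{1,\log_2(1/q)\}$. The exponent in Equation (1) is then $\gamma=1/(1+\kappa)$.

## 3. Bounds on the K-ary Regret

A column that sets two leading classes against each other reveals which is more probable when the contributions of the other classes nearly cancel. We first bound the probability of such a cancellation for independent entries. We then relate it to Hamming decoding, and finally specialize to α vs. β matrices.

### 3.1 Bounds for Random Ternary Sums

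Call $\boldsymbol\xi\in\{-1,0,1\}^n$ a *$q$-vector* if its entries are independent, equal to $0$ with probability $q$, and equal to each of $\pm1$ with probability $(1-q)/2$. We begin with an elementary inequality.

**Lemma 1** For $s\ge1$ and $x,y\ge0$,

$$
x+y-(x^s+y^s)^{1/s}\le(2-2^{1/s})\sqrt{xy}.
$$

**Proof** The case $xy=0$ is clear. Otherwise, by homogeneity and symmetry, take $x=e^t$ and $y=e^{-t}$ with $t\ge0$. Equality holds at $t=0$, and the right side is constant. With $v=y/x\in(0,1]$, the derivative of the left side in $t$ is

$$
x\big[(1-v)-(1+v^s)^{1/s-1}(1-v^s)\big].
$$

Convexity gives $v^{1-s}\ge1+(s-1)(1-v)$, that is, $v-v^s\ge(s-1)(1-v)v^s$. Hence

$$
1-v^s\ge(1-v)\big(1+(s-1)v^s\big)\ge(1-v)(1+v^s)^{1-1/s},
$$

where the last step uses $s-1\ge1-1/s$ and Bernoulli's inequality. The derivative is therefore non-positive. □

For $A,A'\subseteq\{0,1\}^n$ and $\mathbf z\in\{-1,0,1\}^n$, consider the pairs $(\mathbf u,\mathbf v)$ of points of $\{0,1\}^n$ with $\mathbf u-\mathbf v=\mathbf z$. Let $\nu_{A,A'}(\mathbf z)$ be the fraction of these pairs that lie in $A\times A'$.

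The next proof uses induction from a two-point inequality. This is the method used for sumsets in the cube by Woodall (1977) and Hajela and Seymour (1985), and for the reverse Young inequality by Beltran et al. (2025).

**Lemma 2** Let $1/4<q\le1/2$ and $r=\log_2(4q)\in(0,1]$. For a $q$-vector $\boldsymbol\xi$,

$$
\mathbb E\,\nu_{A,A'}(\boldsymbol\xi)^r\ge\frac{|A|\,|A'|}{4^n}.
$$

**Proof** The case $n=0$ is clear. For $n\ge1$, split the sets by their last coordinate into $A_0,A_1,A'_0,A'_1\subseteq\{0,1\}^{n-1}$. Let their densities in that cube be $a_0,a_1,b_0,b_1$, and write $\nu_{ij}=\nu_{A_i,A'_j}$.

The function $\nu=\nu_{A,A'}$ equals $(\nu_{00}+\nu_{11})/2$, $\nu_{10}$ or $\nu_{01}$, according as the last coordinate of its argument is $0$, $1$ or $-1$. Since $q2^{-r}=1/4$,

$$
4\,\mathbb E\nu^r=\mathbb E(\nu_{00}+\nu_{11})^r+(2-2q)\big(\mathbb E\nu_{01}^r+\mathbb E\nu_{10}^r\big).
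$$

The quantity $(\nu_{00}+\nu_{11})^r$ is the $\ell_{1/r}$ norm of $(\nu_{00}^r,\nu_{11}^r)$. Convexity of the norm, the induction hypothesis and Lemma 1 give

$$
\begin{aligned}
\mathbb E(\nu_{00}+\nu_{11})^r
&\ge\|(a_0b_0,\,a_1b_1)\|_{1/r}\\
&\ge a_0b_0+a_1b_1-(2-4q)\sqrt{a_0b_0a_1b_1}\\
&\ge a_0b_0+a_1b_1-(1-2q)(a_0b_1+a_1b_0).
\end{aligned}
$$

The last step is the arithmetic-geometric mean inequality. The induction hypothesis also gives $\mathbb E\nu_{01}^r+\mathbb E\nu_{10}^r\ge a_0b_1+a_1b_0$. Thus $4\,\mathbb E\nu^r\ge(a_0+a_1)(b_0+b_1)$, as required. □

**Theorem 3** Let $0<q\le1/2$, let $\boldsymbol\xi$ be a $q$-vector, and let $w_1,\dots,w_n\ge0$ have sum $T$. For every $t>0$,

$$
\Pr(|\mathbf w\cdot\boldsymbol\xi|<t)\ge2^{1-\kappa}(1+T/t)^{-\kappa}.
\tag{4}
$$

If the weights are integers, then

$$
\Pr(\mathbf w\cdot\boldsymbol\xi=0)\ge(1+T)^{-\log_2(1/q)},
\tag{5}
$$

with equality for $\mathbf w=(1,2,4,\dots,2^{n-1})$.

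**Proof** First suppose $q>1/4$, so that $r=2-\kappa$. Partition the cube into non-empty sets $A_1,\dots,A_m$ according to the value of $\lfloor\mathbf w\cdot\mathbf u/t\rfloor$. Then $m\le1+T/t$.

Put $\nu_c=\nu_{A_c,A_c}$. For every $\mathbf z$ we have $\sum_c\nu_c(\mathbf z)\le1$, so concavity gives $\sum_c\nu_c(\mathbf z)^r\le m^{1-r}$. Every term vanishes unless $|\mathbf w\cdot\mathbf z|<t$. By Lemma 2 and the Cauchy–Schwarz inequality,

$$
m^{1-r}\Pr(|\mathbf w\cdot\boldsymbol\xi|<t)\ge\sum_c\mathbb E\nu_c^r\ge\sum_c\frac{|A_c|^2}{4^n}\ge\frac1m.
$$

Consequently

$$
\Pr(|\mathbf w\cdot\boldsymbol\xi|<t)\ge(1+T/t)^{-\kappa}\qquad(1/4<q\le1/2).
\tag{6}
$$

This implies Equation (4), and gives Equation (5) when $t=1$.

For $q\le1/4$, use induction on $\lfloor\kappa\rfloor$. Draw a $2q$-vector, and replace its zeros by the entries of an independent $1/2$-vector. The result is a $q$-vector. Write its weighted sum as $S'+S''$, the contributions of the two stages.

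Given the first stage, $S''$ is symmetric and its weights sum to at most $T$. By Equation (6), with probability at least $\frac12(1+T/t)^{-1}$ it satisfies both $|S''|<t$ and $S'S''\le0$. If also $|S'|<t$, then $|S'+S''|<t$. The exponent for $2q$ is $\kappa-1$, so Equation (4) follows.

For integer weights, require $S'=S''=0$ instead, which avoids the factor $1/2$. Finally, for powers of two the sum vanishes only at $\boldsymbol\xi=\mathbf 0$, which has probability $q^n=(1+T)^{-\kappa}$. □

At $q=1/2$, Equation (6) is the classical bound on a collision probability. At $q=1/3$, it follows from the inequality $|A-A|\ge|A|^{\log_23}$ of Woodall and of Hajela and Seymour. Between these values, the inequality of Beltran et al. (2025) could replace Lemma 2 in our argument. The two-stage step is modelled on iterated partial colouring (Beck, 1981).

We have not seen Theorem 3 stated for general $q$. Work on the reverse Littlewood–Offord problem (Beck, 1983; He et al., 2024) concerns signs that are never zero, and balls at least as large as the summands.

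### 3.2 Regret Bounds for Hamming Decoding

In this subsection, $\mathbf Z$ may have any law invariant under permutations of the classes. A non-uniform law corresponds to weighting the columns, in both the vote and the binary error. Let $\theta=\Pr(Z_1\ne0)$ and $\Lambda=\theta/\Pr(Z_1=-Z_2\ne0)$, assuming the denominator is positive.

Let $R_b(\mathbf x)$ be the expression for $R_b$ in Equation (2), with its numerator conditioned on $\mathbf x$. Its denominator is $2\theta$, and $R_b=\mathbb ER_b(\mathbf x)$. As is usual in calibration arguments (Bartlett et al., 2006), we work at a fixed instance and then apply Jensen's inequality.

**Lemma 4** Suppose that at $\mathbf x$ the Hamming decoder selects $j$, and that $\delta=p_i-p_j>0$. Let $S$ have the law of $\sum_{k\ne i,j}p_kZ_k$ given $Z_i=-Z_j\ne0$. Then

$$
R_b(\mathbf x)\ge\frac1{2\Lambda}\,\mathbb E(\delta-|S|)_+ .
$$

**Proof** Obtain $\bar{\mathbf p}$ from $\mathbf p$ by replacing $p_i$ and $p_j$ with their average. Put $U=\bar{\mathbf p}\cdot\mathbf Z$ and $V=\delta(Z_i-Z_j)/2$, so that $\mathbf p\cdot\mathbf Z=U+V$. Since the decoder selects $j$, we have $\mathbb E[hV]\le0$. Hence $\mathbb E[h\,\mathbf p\cdot\mathbf Z]\le\mathbb E|U|$.

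Exchanging $Z_i$ and $Z_j$ preserves $U$ and negates $V$. Therefore

$$
\mathbb E|\mathbf p\cdot\mathbf Z|=\tfrac12\mathbb E\big(|U+V|+|U-V|\big)=\mathbb E\max\{|U|,|V|\}.
$$

It follows that $2\theta R_b(\mathbf x)\ge\mathbb E(|V|-|U|)_+$. Restrict this expectation to the event $Z_i=-Z_j\neq0$. That event has probability $\theta/\Lambda$, and on it $|V|=\delta$ and $U$ has the law of $S$. □

For independent entries, this already gives a bound for every number of classes.

**Corollary 5** If the columns are weighted by the law of a $q$-vector, with $0<q\le1/2$, then for every $K\ge2$ Hamming decoding satisfies

$$
R_K\le4R_b^{\,1/\log_2(2/q)}.
$$

**Proof** Here $\Lambda=2/(1-q)\le4$. Apply Lemma 4 with $i$ a most probable class. The weights in $S$ have sum $T\le1-\delta$, so $1+T/t\le1/t$ for $t\le\delta$. By Theorem 3,

$$
R_b(\mathbf x)\ge\frac18\int_0^\delta\Pr(|S|<t)\,dt\ge\frac{\delta^{1+\kappa}}{2^{\kappa+2}(1+\kappa)}\ge\Big(\frac\delta4\Big)^{1+\kappa},
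$$

because $1+\kappa\le2^\kappa$. Solve for $\delta$ and average over $\mathbf x$. □

For example, at $q=1/3$ all columns have equal weight. Apart from opposite copies, and columns whose binary problems are trivial, this is the concatenation of all α vs. β matrices. Its exponent is $\log_62\approx0.387$.

### 3.3 Regret Bounds for α vs. β Matrices

The entries of an α vs. β column are dependent, because the number of each symbol is fixed. We handle this by reserving a few entries to correct the counts. Assume $q>0$, and define

$$
\tau=\sqrt{\frac{2\kappa\ln K}{qK}} .
$$

**Lemma 6** For an α vs. β matrix, if $32\mu+48\tau\le\delta\le1$, then the variable $S$ of Lemma 4 satisfies

$$
\Pr(|S|<\delta/2)\ge\tfrac12(2+128a/\delta)^{-\kappa}.
$$

**Proof** Since $\tau\ge K^{-1/2}$, the hypothesis implies $\delta\ge48/\sqrt K$ and $K\ge48^2$.

The $n=K-2$ entries in $S$ are a uniform arrangement of $\alpha-1$ plus signs, $\beta-1$ minus signs and $qK$ zeros. Call these three counts the *targets*, and let $a',b',q'$ be their proportions. Then $a'\le a$, $q'\ge q$, and $0\le b'-a'\le2\mu$.

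Put $q_0=\min\{q,1/2\}$ and $s=(a'-\tau)_+$. Independently declare each entry to be

- *active*, with probability $\lambda=2s/(1-q_0)\le4a$;
- *idle*, with probability $(1-\tau)q'-\lambda q_0$;
- *free*, with the remaining probability $a'+b'-2s+\tau q'\le2\mu+3\tau\le\delta/16$.

The second probability is non-negative, because $2s\le(1-q)(1-\tau)$ and $q_0/(1-q_0)\le q/(1-q)$.

Fill the active entries with a $q_0$-vector and the idle entries with zeros. Each entry has now independently received each sign with probability $s$, and a zero with probability $(1-\tau)q'$.

By Hoeffding's inequality, each sign count exceeds its target with probability at most $e^{-2\tau^2n}$. By Chernoff's bound, the zero count exceeds its target with probability at most $((1-\tau)e^{\tau})^{qK}$. Both expressions are at most $e^{-\tau^2qK/2}=K^{-\kappa}$.

If no target is exceeded, fill the free entries uniformly so as to meet all three. Otherwise, discard everything and draw a uniform arrangement. The procedure is invariant under permutations and always meets the targets. Its output is therefore a uniform arrangement.

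By Markov's inequality, with probability at least $1/2$ the active entries have total weight at most $16a$ and the free entries have total weight at most $\delta/4$. Condition on such a declaration, and apply Theorem 3 with $q_0$ and $t=\delta/4$. The active entries contribute less than $\delta/4$ in absolute value with probability at least $2(2+128a/\delta)^{-\kappa}$. Thus

$$
\Pr(|S|<\delta/2)\ge(2+128a/\delta)^{-\kappa}-3K^{-\kappa}.
$$

Finally, $2+128a/\delta\le66/\delta\le K/6$, so the second term is at most half the first. □

**Theorem 7** For every α vs. β matrix with $q>0$,

$$
\Psi_H(\eta)\le66\,\Phi(\eta)+48\tau .
$$

**Proof** Let $\delta=\max_kp_k-p_{F(\mathbf x)}$. We claim that

$$
\delta\le32\Lambda R_b(\mathbf x)+66R_b(\mathbf x)^\gamma+32\mu+48\tau .
\tag{7}
$$

We may assume $\delta\ge32\mu+48\tau$. Lemmas 4 and 6 then give

$$
R_b(\mathbf x)\ge\frac{\delta}{8\Lambda}(2+128a/\delta)^{-\kappa}.
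$$

Suppose $q\ge1/2$, so that $\kappa=1$. If $\delta\ge64a$, the right side is at least $\delta/(32\Lambda)$. Otherwise it is at least $\delta^2/(2048\Lambda a)\ge\delta^2/2048$, by Equation (3).

Suppose $q<1/2$. Since $\mu\le1/32$, we have $a=(\theta-\mu)/2>15/64$, and so $8\Lambda<35$. The right side is then at least $(\delta/66)^{1+\kappa}$.

This proves Equation (7) in every case. Average it over $\mathbf x$, using the concavity of $t\mapsto t^\gamma$, and recall that $R_K\le1$. □

## 4. Tightness of the Bounds

We now show that each term of $\Phi$ is necessary for every decoder. All the examples have a single instance. Each uses two distributions with different best classes, for which the same binary decisions are nearly optimal.

### 4.1 Lower Bounds for General Matrices

**Lemma 8** Let $p_3,\dots,p_K\ge0$ have sum $T$, and let $0<\delta\le1-3T$. Define the event

$$
\mathcal E=\Big\{Z_1=-Z_2\ne0,\ \Big|\sum_{k\ge3}p_kZ_k\Big|<\delta\Big\}.
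$$

For every ECOC, one can give classes 1 and 2 the probabilities $(1-T\pm\delta)/2$, in some order, and choose binary decisions so that

$$
R_K\ge\frac\delta2,\qquad R_b\le\frac{\delta\Pr(\mathcal E)}{\Pr(Z_y\ne0)}.
$$

**Proof** Let $\mathbf p^+$ and $\mathbf p^-$ be the two possible vectors, and let $\bar{\mathbf p}$ be their average. For both, use $h=\operatorname{sign}(\bar{\mathbf p}\cdot\mathbf Z)$ with fixed tie-breaking.

Since $T\le(1-T-\delta)/2$, every class has regret at least $\delta$ under one of $\mathbf p^\pm$. The decoder receives the same input in both cases, so one of them has $R_K\ge\delta/2$.

If $Z_1=Z_2$, then $\mathbf p^\pm\cdot\mathbf Z=\bar{\mathbf p}\cdot\mathbf Z$, so $h$ is optimal. If exactly one of $Z_1,Z_2$ is non-zero, these products differ by $\delta/2\le(1-3T)/2\le|\bar{\mathbf p}\cdot\mathbf Z|$, so $h$ is again optimal. In the remaining case they differ by $\delta$. Then $h$ can be suboptimal only on $\mathcal E$, and only with $|\mathbf p^\pm\cdot\mathbf Z|\le\delta$. Equation (2) gives the bound on $R_b$. □

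For example, take a matrix without zeros, $K\ge3$, and $p_3=T=\delta=1/4$. Then $R_b=0$ and $R_K\ge1/8$, which is the inconsistency observed by Langford and Beygelzimer (2005). When zeros are present, we use the equality case of Theorem 3.

**Theorem 9** Let $0<q\le1/2$. For every matrix with at most $qK$ zeros in each column, and every decoder $g$,

$$
\Psi_g(\eta)\ge\tfrac1{32}\,\eta^{1/\log_2(2/q)}-2^{-K}.
$$

**Proof** Assume $\eta>0$. Let $m\ge1$ be the least integer with $4(q/2)^m\le\eta$, and put $\delta=2^{-m-2}$. Minimality gives $2^{-m}>\frac12(\eta/4)^\gamma\ge\eta^\gamma/4$, so $\delta/2\ge\eta^\gamma/32$. If $m>K-2$, the claimed bound is negative and there is nothing to prove.

Otherwise, give classes $3,\dots,m+2$ the probabilities $\delta,2\delta,\dots,2^{m-1}\delta$, and give later classes probability zero. Then $T\le1/4$, and $\mathcal E$ requires all $m$ of these classes to be unseen.

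Number the rows at random. For each column, given $Z_1=-Z_2\ne0$, these classes are all unseen with probability at most $(qK/(K-2))^m\le e^2q^m$. Hence, on average over the numberings, and therefore for some numbering,

$$
\Pr(\mathcal E)\le\tfrac12e^2q^m\big(\Pr(Z_1\ne0)+\Pr(Z_2\ne0)\big).
$$

Classes 1 and 2 each have probability at least $1/4$, so the sum in parentheses is at most $4\Pr(Z_y\ne0)$. Lemma 8 gives $R_K\ge\delta/2$ and $R_b\le2e^2\delta q^m\le4(q/2)^m\le\eta$. □

The same example applies to the weighted columns of Corollary 5, where the $m$ classes are all unseen with probability exactly $q^m$. Its exponent therefore cannot be increased in any bound independent of $K$.

### 4.2 Lower Bounds for α vs. β Matrices

For $q>1/2$, powers of two cancel too often, because the zero vector is too likely. We use weights drawn at random instead. Averaging over the weights in this way is familiar from the study of Bernoulli convolutions (Solomyak, 1995).

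**Theorem 10** For every α vs. β matrix with $q>0$, and every decoder $g$,

$$
\Psi_g(\eta)\ge\frac{\Phi(\eta)}{262}-\frac1K .
$$

**Proof** It suffices to prove the three bounds

$$
\Psi_g(\eta)\ge\frac{\min\{1,\Lambda\eta\}}2,\qquad
\Psi_g(\eta)\ge\frac\mu4,\qquad
\Psi_g(\eta)\ge\frac{\eta^\gamma}{256}-\frac1K .
\tag{8}
$$

For these matrices, the second conclusion of Lemma 8 reads

$$
R_b\le\frac\delta\Lambda\Pr(|S|<\delta),
\tag{9}
$$

where $S$ has the law of $\sum_{k\ge3}p_kZ_k$ given $Z_1=-Z_2\neq0$. Taking $T=0$ and $\delta=\min\{1,\Lambda\eta\}$ proves the first bound, which is trivial if $\eta=0$.

For the second, put $\delta=\mu/(1+\mu)$. Spread probability $1-\delta$ uniformly over the classes, and add $\delta$ to a class $i\in\{1,2\}$. Every column satisfies

$$
\mathbf p\cdot\mathbf Z=\delta Z_i-(1-\delta)\mu\le0.
$$

Thus $h\equiv-1$ has zero binary regret for both choices of $i$. For one of them, $R_K\ge\delta/2\ge\mu/4$.

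The third bound follows from Theorem 9 when $q\le1/2$, so let $q>1/2$. If $\sqrt\eta\ge\theta$, then $\Lambda\eta\ge\sqrt\eta$ by Equation (3), and the first bound suffices. If $\sqrt\eta\le8/K$, the claim is trivial. We may therefore assume $8/K<\sqrt\eta<\theta$. Set

$$
L=\lceil3/\theta\rceil\le4/\theta,\qquad m=\lceil\log_2(\theta/\sqrt\eta)\rceil,\qquad\delta=\sqrt\eta/128 .
$$

Since $m\le2^{m-1}<\theta/\sqrt\eta$, we have $mL<K/2\le K-2$. Choose $m$ disjoint groups of $L$ classes among $3,\dots,K$. Give each class in group $l$ an independent weight, uniform on $[2^l\delta,2^{l+1}\delta]$. Give the other classes among $3,\dots,K$ weight zero. The total weight is at most $4L2^m\delta\le1/4$, so Lemma 8 applies to every outcome.

Given $Z_1=-Z_2\ne0$, a fraction at least $\theta-2/K\ge\theta/2$ of the other entries is non-zero. Hence any $j$ specified groups are entirely unseen with probability at most $(1-\theta/2)^{jL}\le4^{-j}$.

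Suppose $l$ is the highest group containing a seen class. Conditioning on the column and on all weights but that of this class shows that $|S|<\delta$ has probability at most $2^{1-l}$. Averaged over the weights, therefore,

$$
\Pr(|S|<\delta)\le4^{-m}+\sum_{l=1}^m4^{l-m}2^{1-l}\le5\cdot2^{-m}\le\frac{5\sqrt\eta}\theta .
$$

Fix weights for which this bound holds. Equations (3) and (9) give $R_b\le5\delta\sqrt\eta\le\eta$, while $R_K\ge\delta/2=\sqrt\eta/256$. □

### 4.3 Comparison of Matrices

Theorems 7 and 10 together give

$$
\frac{\Phi(\eta)}{262}-\frac1K\ \le\ \inf_g\Psi_g(\eta)\ \le\ \Psi_H(\eta)\ \le\ 66\,\Phi(\eta)+48\tau .
$$

Table 1 compares this result with the error bound of Klautau et al. (2003).

| Matrix | Unseen fraction $q$ | Factor in the error bound | Order of worst-case regret |
|---|---|---|---|
| $K/2$ vs. $K/2$ | $0$ | $4$ | $1$ |
| $3K/8$ vs. $3K/8$ | $1/4$ | $16/3$ | $\eta^{1/3}$ |
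| $K/3$ vs. $K/3$ | $1/3$ | $6$ | $\eta^{\log_62}$ |
| $K/4$ vs. $K/4$ | $1/2$ | $8$ | $\eta^{1/2}$ |
| $K/8$ vs. $K/8$ | $3/4$ | $16$ | $\eta^{1/2}$ |

Table 1: Balanced matrices in the limit $K\to\infty$. The first row uses the example after Lemma 8.

The two criteria rank the first four matrices in opposite orders. Every α vs. β matrix with $q>0$ has $\Phi(\eta)\ge\sqrt\eta$, while $K/4$ vs. $K/4$ has $\Phi(\eta)\le5\sqrt\eta$. In the limit, this one matrix is therefore optimal in the family at every $\eta$, up to an absolute factor.

For fixed $0<q\le1/2$, Theorem 9 shows more. In the same sense, the balanced matrix with Hamming decoding is optimal among all ECOCs whose columns hide at most a fraction $q$ of the classes.

## 5. Conclusions

We determined how unseen classes govern the regret of α vs. β matrices. For a fixed unseen fraction $0<q\le1/2$ and many classes, the best exponent available to any ECOC with hard decisions is $1/\log_2(2/q)$. Balanced matrices attain it with Hamming decoding, and their exponent stays at $1/2$ for larger $q$. Below the threshold, a worst case consists of two nearly tied classes and a tail of classes whose probabilities decrease by factors of two.

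These are worst-case guarantees at a given binary regret, and they do not compare how hard the binary problems are to learn. Corollary 5 has a small constant and holds for every $K$, but Theorem 7 is informative only for large $K$. We have not optimized its constants, and the exact order of the regret below the additive term $\tau$ remains open.
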